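\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Prel}{P^{\mathrm{rel}}}
\newcommand{\Drel}{D^{\mathrm{rel}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On Two Examples in Monge--Kantorovich Duality\\ and the Doubling Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This note gives short proofs of the two results of Beiglb\"ock, L\'eonard and Schachermayer in \cite{BLS}. Section 2 describes a finite model of the argument and recalls the duality theory to which the results belong.

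Section 3 treats the main result, \cite[Example 3.1]{BLS}. It is a transport problem, derived from an example of Ambrosio and Pratelli \cite{AP}, in which every dual optimizer has a non-zero singular part. The original proof, the only one we know of, chooses a rotation number by means of congruences between primes. It then estimates the oscillations of the potentials of the approximating rational rotations, and rebuilds the transport map whenever the rotation changes. We work with one fixed rotation and compose involutions which imitate a gambler doubling the stake. Each step is governed by an exact identity, and no information on the size or shape of the potentials is needed.

Section 4 treats the second result, the gap between the primal and the relaxed dual problem \cite[Propositions 4.1 and 4.3]{BLS}. We first exhibit such a gap in a few lines on a product of cyclic groups. We then obtain the statements of \cite{BLS} from the maps of Section 3.

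The proofs use only the mean ergodic theorem for an irrational rotation and standard facts about $L^1$ and its bidual. In particular, they use no duality theorem for the transport problem.

\section{A finite model}

On $\{0,\dots,2^N-1\}$ with uniform measure, let $E_n$ be the set of numbers whose last $n$ binary digits equal $1$. For $n<N$, let $W_n$ flip the digit of weight $2^n$ on $E_n$ and fix all other points. Then $W_n(x)-x$ equals $-2^n$ on $E_{n+1}$ and $2^n$ on $E_n\setminus E_{n+1}$. The permutations $V_0=\id$, $V_{n+1}=V_n\circ W_n$ therefore satisfy
\begin{equation}\label{model}
V_n(x)-x=1-2^n\,\I_{E_n}(x).
\end{equation}
This is the gain after $n$ rounds of a gambler who bets $1,2,4,\dots$ until the first win. Its mean is zero, but it equals $1$ outside a set of measure $2^{-n}$. We shall reproduce \eqref{model}, up to a small loss, along the orbits of a rotation. The mass which escapes through the sets $E_n$ will be the singular part.

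\medskip

We turn to the general setting. Let $(X,\mu)$, $(Y,\nu)$ be Polish probability spaces and $c:X\times Y\to[0,\infty]$ a Borel function. The primal value $P$ is the infimum of $\langle c,\gamma\rangle=\int c\,d\gamma$ over the transport plans $\gamma$, i.e.\ the measures with marginals $\mu,\nu$. For integrable $\phi,\psi$ write
\[
(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y),\qquad J(\phi,\psi)=\int\phi\,d\mu+\int\psi\,d\nu .
\]
The dual value $D$ is the supremum of $J(\phi,\psi)$ subject to $\phi\oplus\psi\le c$.

Kellerer \cite{Kel} proved $P=D$ for lower semi-continuous and for bounded costs. Beiglb\"ock and Schachermayer \cite{BS} proved it for $\mu\otimes\nu$-a.s.\ finite costs. In general one only has $D=\Prel$ \cite{BLSa}. Here $\Prel$ is the limit, as $\eta\to0$, of the infimal cost of a positive measure of mass at least $1-\eta$ with marginals dominated by $\mu$ and $\nu$.

Dual attainment is studied in \cite{BLSb} relative to a plan $\pi$ of finite cost. Let
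\[
D^{(\pi)}=\lim_{\eta\to0}\ \sup\Big\{J(\phi,\psi):\int(\phi\oplus\psi-c)_+\,d\pi\le\eta\Big\}.
\]
Elements of $L^1(\pi)^{**}=L^\infty(\pi)^*$ act on measures with a bounded $\pi$-density, which we identify with that density. A \emph{dual optimizer} is an element $\hh\in L^1(\pi)^{**}$ which is the weak-star limit of a net of functions $\phi\oplus\psi$ and satisfies
\[
\hh\le c,\qquad \langle\hh,\pi\rangle=D^{(\pi)}.
\]
By the Yosida--Hewitt theorem \cite{YH}, $\hh$ splits uniquely as $\hh^r+\hh^s$, where $\hh^r\in L^1(\pi)$ and $\hh^s$ is \emph{purely singular}, i.e.\ concentrated on sets of arbitrarily small $\pi$-measure. Dual optimizers always exist (\cite[Theorem 3.1]{BLSb}, quoted as \cite[Theorem 2.2]{BLS}), although we shall not need this. The question answered in \cite{BLS} is whether $\hh^s$ can be avoided.

\medskip

Several ideas below are borrowed. From \cite{BLS} we keep the plan of pushing a negative mass onto shrinking sets while respecting all earlier partitions, the final correction of the potentials, and the sparse subsequence of Section 4. The telescoping argument which identifies $\hh^r$ is adapted from \cite{BLS,BLSb}. Odd denominators are a classical tool for the sums $S_k$ defined below; see \cite{CK,Sch}, as well as \cite{BLS}. Building a binary counter from involutions inside the orbits of a transformation is familiar from orbit equivalence theory \cite{Dye}. Our contribution is to use this counter, in the form \eqref{model}, in place of the construction of \cite{BLS}.

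\section{A dual optimizer with a singular part}

Let $X=Y=[0,1)$ with Lebesgue measure $\mu=\nu$, and put
\[
\alpha=\sum_{j\ge1}3^{-j!},\qquad Tx=x+\alpha \pmod 1,\qquad f=\I_{[0,1/2)}-\I_{[1/2,1)}.
\]
The number $\alpha$ is irrational, since its ternary expansion is not eventually periodic. Define $S_k$, for $k\in\Z$, by $S_0=0$ and $S_{k+1}=S_k+f\circ T^k$. Let $\Gamma_k$ be the graph of $T^k$, and set\footnote{For $k<0$ this gives $S_k=-\sum_{k\le i<0}f\circ T^i$. The convention printed in \cite{BLS} for negative $k$ has to be read in this way: the proof there uses that $\phi_n+\psi_n\circ T^k$ tends to $h(\cdot,T^k\cdot)$ for all $k\in\Z$, which forces our formula.}
\[
h(x,T^kx)=1+S_k(x),\qquad h=\infty\ \text{ outside }\textstyle\bigcup_{k\in\Z}\Gamma_k .
\]

\begin{theorem}[{\cite[Example 3.1]{BLS}}]\label{main}
Let $0<\eps<1$. There is a Borel map $\tau:[0,1)\to\Z$ with the following properties. Write $Ux=T^{\tau(x)}x$, let $\Gamma_\tau$ be the graph of $U$, and let $c=h_+$ on $\Gamma_0\cup\Gamma_1\cup\Gamma_\tau$ and $c=\infty$ elsewhere.
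\begin{enumerate}
\item The maps $\id,T,U$ are measure preserving bijections of $[0,1)$. We call the induced plans $\pi_0,\pi_1,\pi_\tau$ and put $\pi=(\pi_0+\pi_1+\pi_\tau)/3$.
\item The plans $\pi_0,\pi_1$ are optimal and $\pi_\tau$ is not:
\[
\langle c,\pi_0\rangle=\langle c,\pi_1\rangle=1,\qquad 2\ge\langle c,\pi_\tau\rangle\ge\langle h,\pi_\tau\rangle\ge2-\eps .
\]
\item There are bounded Borel functions $\phi_n,\psi_n$ such that $\phi_n\oplus\psi_n\le c$ everywhere, $J(\phi_n,\psi_n)\to1$, and $\phi_n\oplus\psi_n\to h$, $\pi$-a.s.
\item Dual optimizers $\hh\in L^1(\pi)^{**}$ exist, and each of them has $\hh^r=h$. Its singular part vanishes on $\Gamma_0\cup\Gamma_1$, hence is supported by $\Gamma_\tau$, and\footnote{The factor $3$ is missing in \cite{BLS}, where the singular mass is computed with respect to $\pi_\tau$. This plan has weight $1/3$ in $\pi$.}
\[
3\,\|\hh^s\|_{L^1(\pi)^{**}}=-\langle\hh^s,\pi_\tau\rangle=\langle h,\pi_\tau\rangle-1>0 .
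\]
\end{enumerate}
\end{theorem}

Intervals will always have the form $[a,b)$, and step functions have finitely many steps. Call a bijection $V$ of $[0,1)$ \emph{elementary} if $Vx=T^{k(x)}x$ for a $\Z$-valued step function $k$. Its \emph{gain} is the step function
\[
s_V(x)=S_{k(x)}(x)=h(x,Vx)-1 .
\]
The elementary maps preserve $\mu$ and form a group. From $S_{k+l}=S_k\circ T^l+S_l$ we get
\begin{equation}\label{cocycle}
s_{V\circ W}=s_V\circ W+s_W .
\end{equation}

We need two lemmas. The first provides the potentials by the usual Ces\`aro averaging. The second provides a fair bet with any prescribed stake.

\begin{lemma}\label{pot}
There are step functions $u_N$ such that $u_N\circ V-u_N\to s_V$ in $L^1(\mu)$ for every elementary $V$. In particular $\int s_V\,d\mu=0$.
\end{lemma}

\begin{proof}
Let $u_N=-\frac1N\sum_{k=0}^{N-1}S_k$. Since $S_k\circ T=S_{k+1}-f$, we have $u_N\circ T-u_N=f-S_N/N$. This tends to $f$ in $L^1(\mu)$ by the mean ergodic theorem. Telescoping gives $u_N\circ T^k-u_N\to S_k$ for each $k\in\Z$, and $V$ involves only finitely many $k$.
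\end{proof}

\begin{lemma}\label{bet}
Let $E$ be the union of disjoint intervals $I_1,\dots,I_r$, let $m\ge1$ be an integer and $\eta>0$. There are an elementary involution $W$ and a finite union of intervals $A\subseteq E$ such that $W$ preserves each $I_l$, fixes the points outside $E$, and
\[
A\cap W(A)=\emptyset,\qquad s_W=m\,(\I_{W(A)}-\I_A),\qquad \mu(E)-\eta<2\mu(A)\le\mu(E).
\]
\end{lemma}

\begin{proof}
Cut the series for $\alpha$ after $j$ terms to write $\alpha=p/q+\beta$, where $q=3^{j!}$, $p\equiv1 \pmod 3$ and $0<\beta<2q^{-j-1}$. For each $x$, the points $x+ip/q$, $0\le i<q$, are equally spaced modulo $1$. As $q$ is odd, one half of $[0,1)$ contains exactly one more of them than the other. Hence
\[
\sum_{i=0}^{mq-1}f(x+ip/q)=\pm m .
\]
Since $f$ has two jumps on the circle, $f(T^ix)$ differs from $f(x+ip/q)$ on a set of measure at most $2i\beta$. So $|S_{mq}|=m$ outside a set of measure at most $m^2q^2\beta$. Moreover, $T^{mq}$ is the rotation by $t=mq\beta$.

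Tile each $I_l$ by intervals of length $2t$, leaving a remainder shorter than $2t$. Whenever $x$ lies in the left half of a tile and $|S_{mq}(x)|=m$, let $W$ exchange $x$ and $x+t=T^{mq}x$. Let $W$ fix all other points. Then $W$ is elementary, and by \eqref{cocycle} its gain is $m$ at one point of each exchanged pair and $-m$ at the other. The set $A=\{s_W=-m\}$ satisfies
\[
0\le\mu(E)-2\mu(A)\le 2rt+2m^2q^2\beta,
\]
and the right hand side tends to $0$ as $j\to\infty$.
\end{proof}

We can now play the doubling strategy.

\begin{proposition}\label{doubling}
Let $0<\eps<1$. For $n\ge0$ there are elementary maps $V_n$ with gains $s_n$, finite unions of intervals $E_n$, and step functions $v_n$ such that
\begin{itemize}
\item[(a)] $E_{n+1}\subseteq E_n$, $\ V_{n+1}=V_n$ outside $E_n$, and $1-\eps<2^n\mu(E_n)\le1$;
\item[(b)] $s_n\le1$ everywhere and $s_n=1-2^n$ on $E_n$;
\item[(c)] the function $e_n=|v_n\circ T-v_n-f|+|v_n\circ V_n-v_n-s_n|$ has integral less than $2^{-n}$;
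\item[(d)] $v_k\circ V_n=v_k\circ V_k$ for $k\le n$;
\item[(e)] $|V_nx-x|<\eps$ for all $x$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step $n=0$.} Let $V_0=\id$ and $E_0=[0,1)$. Fix a finite partition of $[0,1)$ into intervals shorter than $\eps$. All our maps will preserve its cells, which gives (e).

\textbf{Inductive step.} Given $V_n$ and $E_n$, choose $v_n$ satisfying (c) by Lemma \ref{pot}. Cut $E_n$ into finitely many intervals, each inside one cell, on which the step functions $v_k\circ V_n$, $k\le n$, are constant. Apply Lemma \ref{bet} to these intervals with $m=2^n$, and put
\[
V_{n+1}=V_n\circ W,\qquad E_{n+1}=A .
\]
Then (d) persists, and so does (a) if $\eta$ is small enough. The map $W$ only moves points within $E_n$, where $s_n$ is constant. Thus $s_n\circ W=s_n$, and \eqref{cocycle} reads
\[
s_{n+1}=s_n+2^n\,\I_{W(A)}-2^n\,\I_A .
\]
So $s_{n+1}$ equals $1$ on $W(A)$, equals $1-2^{n+1}$ on $A$, and equals $s_n$ elsewhere. This is (b).
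\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$\bullet$ \emph{Proof of (i).} Outside the null set $\bigcap_nE_n$ define $Ux=V_nx$, for any $n$ with $x\notin E_n$. By (a) this is well defined, and it is injective because each $V_n$ is. It is a power of $T$ on each of countably many Borel pieces, so it preserves measure and its range has full measure. Let $Z$ be the union of the $T$-orbits of the points missing from its domain or its range. Then $Z$ is a Borel null set and $U$ permutes its complement. Redefine $U$ as the identity on $Z$, and define $\tau$ by $Ux=T^{\tau(x)}x$.

\medskip\noindent
$\bullet$ \emph{Proof of (ii) and (iii).} Let $s(x)=h(x,Ux)-1$. Then $s\le1$, and $s=s_n$ outside $E_n\cup Z$. As $s_n$ has mean zero, monotone convergence applied to $1-s$ gives
\[
\int s\,d\mu=\lim_n\int_{E_n^c}s_n\,d\mu=\lim_n\,(2^n-1)\mu(E_n)\ge1-\eps .
\]
Hence $h\in L^1(\pi)$, and the relations displayed in (ii) hold.

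For $n\ge1$ put $\phi_n=1-v_n-e_n$ and $\psi_n=v_n$. By (c), $J(\phi_n,\psi_n)\to1$ and $e_n\to0$ a.s. By (d), $v_n\circ U=v_n\circ V_n$ outside $Z$. The definition of $e_n$ now gives
\begin{align*}
\phi_n+\psi_n&=1-e_n,\\
1+f-2e_n\le\phi_n+\psi_n\circ T&\le1+f,\\
1+s_n-2e_n\le\phi_n+\psi_n\circ U&\le1+s_n\qquad\text{outside }Z .
\end{align*}
For $x\notin Z$, the number $1+s_n(x)$ equals $h(x,Ux)$ if $x\notin E_n$, and equals $2-2^n\le0$ otherwise. In both cases it is at most $c(x,Ux)$. For $x\in Z$ the point $(x,Ux)$ is covered by the first line. So $\phi_n\oplus\psi_n\le c$ everywhere, and $\phi_n\oplus\psi_n\to h$, $\pi$-a.s. This proves (iii). It follows that every plan costs at least $1$, which completes (ii).

\medskip\noindent
$\bullet$ \emph{Proof of (iv).} Integrating against $\pi_0\le3\pi$ shows $J(\phi,\psi)\le1+3\int(\phi\oplus\psi-c)_+\,d\pi$. Together with (iii) this gives $D^{(\pi)}=1$. The functions $c-\phi_n\oplus\psi_n\ge0$ have bounded $\pi$-integrals. Hence $(\phi_n\oplus\psi_n)$ has a weak-star cluster point, and this is a dual optimizer.

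Now let $\hh$ be any dual optimizer, the weak-star limit of a net $\phi_i\oplus\psi_i$. The integral of $\phi_i\oplus\psi_i$ is the same for all plans, so
\begin{equation}\label{ones}
\langle\hh,\pi_0\rangle=\langle\hh,\pi_1\rangle=\langle\hh,\pi_\tau\rangle=\langle\hh,\pi\rangle=1 .
\end{equation}
The positive functional $c-\hh$ thus vanishes on $\pi_0$ and $\pi_1$, and hence on all measures with a bounded density with respect to one of them. This means that $\phi_i+\psi_i\to1$ and $\phi_i+\psi_i\circ T\to1+f$ weakly in $L^1(\mu)$. Therefore $\psi_i\circ T-\psi_i\to f$ weakly, and telescoping gives
\[
\phi_i+\psi_i\circ T^k\to1+S_k\quad\text{weakly in }L^1(\mu),\qquad k\in\Z .
\]
The restriction of $\pi$ to $\Gamma_k$ is dominated by $(\id,T^k)_\#\mu$. So $\lambda=\hh-h$ vanishes on every bounded function supported by $\Gamma_k$. Consequently $\lambda$ is concentrated on the complement $C_K$ of $\bigcup_{|k|\le K}\Gamma_k$, for every $K$. Since $\pi(C_K)\to0$, it is purely singular. Thus $\hh^r=h$ and $\hh^s=\lambda$, and $\hh^s$ vanishes on $\Gamma_0\cup\Gamma_1$.

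Finally, for bounded $g\ge0$,
\[
\langle\lambda,g\rangle=\langle\lambda,g\I_{C_K}\rangle\le\int_{C_K}(c-h)g\,d\pi\longrightarrow0 .
\]
So $\lambda\le0$, and by \eqref{ones} we get $3\|\lambda\|=-3\langle\lambda,\pi\rangle=-\langle\lambda,\pi_\tau\rangle=\langle h,\pi_\tau\rangle-1$.
\end{proof}

\begin{remark}
The choice of $\alpha$ entered only in Lemma \ref{bet}. That lemma, and with it the theorem, extends to every irrational $\alpha$ if one uses the theorem of Conze and Keane \cite{CK} that $(x,l)\mapsto(Tx,l+f(x))$ is ergodic on $[0,1)\times\Z$. Run through an enumeration of the integers $k$. At step $k$, pair each unpaired $x$ in the left half of a given interval with $T^kx$, provided that this is an unpaired point of the right half and $S_k(x)=m$. The sets $B',B''$ of points of the two halves which are never paired have equal measure. No orbit of the skew product meets both $B'\times\{0\}$ and $B''\times\{m\}$, so this measure is zero. Stopping after finitely many steps gives $W$.
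\end{remark}

\section{A gap for the relaxed dual problem}

The relaxed dual value $\Drel$ is the supremum of $J(\phi,\psi)$ over the integrable pairs such that $\phi\oplus\psi\le c$ holds $\gamma$-a.s.\ for every plan $\gamma$ of finite cost. Clearly $0\le D\le\Drel\le P$. The second result of \cite{BLS} is that the last inequality can be strict. We use the following criterion.

\begin{lemma}\label{zero}
Suppose there are plans $\gamma_n$ of finite cost and Borel sets $B_n\subseteq X\times Y$ with $\gamma_n(B_n)\to0$ and $\int_{B_n^c}c\,d\gamma_n\to0$. Then $\Prel=D=\Drel=0$.
\end{lemma}

\begin{proof}
The restrictions of $\gamma_n$ to $B_n^c$ show that $\Prel=0$. A pair admissible for $\Drel$ satisfies
\[
J(\phi,\psi)\le\int_{B_n^c}c\,d\gamma_n+\int_{B_n}|\phi|\oplus|\psi|\,d\gamma_n .
\]
The last term also tends to $0$, because $\phi,\psi$ are integrable and the marginals of $\gamma_n$ are fixed.
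\end{proof}

The existence of a gap requires no rotation.

\begin{example}
Let $X=Y=\prod_{n\ge2}\{0,\dots,n-1\}$ with the product of the uniform measures. Let $R_n$ add $1$ modulo $n$ to the coordinate $x_n$. The graphs $\Delta_n$ of these maps are disjoint. Put
\[
c(x,y)=1+x_n-y_n=n\,\I_{\{x_n=n-1\}}\quad\text{on }\Delta_n,
\]
and $c=\infty$ elsewhere. Lemma \ref{zero} applies to the plans induced by the $R_n$, so $\Drel=0$. Now let $\gamma$ be any plan of finite cost. The function $x_n-y_n$ has $\gamma$-integral zero and vanishes on $\Delta_k$ for $k\ne n$. Hence $\int_{\Delta_n}c\,d\gamma=\gamma(\Delta_n)$, and summing over $n$ gives $P=1$.
\end{example}

To obtain the statements of \cite{BLS} themselves we return to the setting of Section 3. Let $\delta$ be the distance on the circle $[0,1)$.

\begin{proposition}[{\cite[Proposition 4.1]{BLS}}]\label{maps}
There are elementary maps $U_0=\id$, $U_1=T$, $U_2,U_3,\dots$ such that, with $f_n(x)=h(x,U_nx)$,
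\begin{enumerate}
\item $\int f_n\,d\mu=1$;
\item $\|f_n-g_n\|_1<2^{-n}$, where $g_n=\frac{1-\eta_n}{\eta_n}\I_{F_n}$ for Borel sets $F_n$ of measure $\eta_n\to0$;
\item there are bounded Borel functions $\phi_m,\psi_m$ with $J(\phi_m,\psi_m)=1$ such that, for each $n$, $\phi_m+\psi_m\circ U_n\to f_n$ in $L^1(\mu)$ as $m\to\infty$;
\item $\delta(x,U_nx)<2^{-n}$ for all $x$.
\end{enumerate}
\end{proposition}

We first deduce the gap. The argument gives the exact primal value, for which \cite{BLS} has the bound $P\ge\frac12$.

\begin{proposition}[{\cite[Proposition 4.3]{BLS}}]
Let $i_0=0$, $i_1=1$, and let $i_2<i_3<\dots$ grow sufficiently fast. Put $c=h_+$ on the graphs of the maps $U_{i_j}$ and $c=\infty$ elsewhere. Then $P=1$ and $\Prel=D=\Drel=0$.
\end{proposition}

\begin{proof}
By (ii), Lemma \ref{zero} applies to the plans induced by $U_{i_j}$ and the sets $F_{i_j}\times Y$. The identity has cost $1$, so it remains to show $P\ge1$.

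Suppose $i_0,\dots,i_j$ are chosen, $j\ge1$. By (iii), $1+\psi_m\circ U_n-\psi_m\to f_n$ in $L^1(\mu)$ for each $n$. Approximating a suitable $\psi_m$ in $L^1(\mu)$, we find a continuous function $w_j$ on the circle such that
\[
d_j=\sum_{l=0}^j|1+w_j\circ U_{i_l}-w_j-f_{i_l}|
\]
has integral less than $1/j$. By (iv) and uniform continuity, if $i_{j+1}$ is large enough then $|w_j\circ U_n-w_j|<1/j$ for all $n\ge i_{j+1}$. This is our growth condition.

Let $G_j$ be the union of the graphs of $U_{i_0},\dots,U_{i_j}$. Using $c\ge h$ on $G_j$ and $c\ge0$ on the later graphs, we get
\[
c(x,y)\ge\I_{G_j}(x,y)+w_j(y)-w_j(x)-d_j(x)-\tfrac1j .
\]
A plan $\gamma$ of finite cost therefore satisfies $\langle c,\gamma\rangle\ge\gamma(G_j)-2/j$, and the right hand side tends to $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maps}]
Assertions (i) and (iii) hold for any elementary maps, by Lemma \ref{pot} with $\phi_m=1-u_m$ and $\psi_m=u_m$. For $n=0,1$, assertion (iv) is clear, and (ii) holds with $F_0=[0,\frac12)$ and $F_1=[0,\frac13)$.

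For $n\ge2$ apply Proposition \ref{doubling} with $\eps=2^{-n-2}$, and put
\[
U_n=V_{n+1}^{-1},\qquad F_n=V_{n+1}(E_{n+1}).
\]
Then (e) gives (iv), and (a) gives $1-\eps<2^{n+1}\eta_n\le1$. By \eqref{cocycle}, $f_n\circ V_{n+1}=1-s_{n+1}$. So by (b), $f_n$ is non-negative and equals $2^{n+1}$ on $F_n$. Since its integral is $1$,
\[
\|f_n-g_n\|_1\le\|f_n-\eta_n^{-1}\I_{F_n}\|_1+\eta_n=2(1-2^{n+1}\eta_n)+\eta_n<2^{-n}.\qedhere
\]
\end{proof}

\end{document}
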